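# Communication-Free Control of Anonymous Agents with Common Axes under Local Temporal Tasks and Relative-Distance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ single-integrator agents with speed limit $v$ in obstacle-free $\mathbb R^d$, $d\ge2$. Each agent has its own Linear Temporal Logic (LTL) task and must stay within sensing range $r$ of its initial neighbors. The communication-free solution of Guo, Tumova and Dimarogonas is planar, assumes exact measurements, excludes a null set of initial states and has no time bound.

We give a deterministic controller with $d+3$ modes that succeeds from every connected initial state. The agents share the directions of the coordinate axes, and they measure their own displacement and the relative positions of their initial neighbors. They use no identities, clocks or estimates of each other's inputs, and the network need not become complete. Measurement errors are allowed up to tolerances, at most $\theta$, that are set by the initial link margins and the smallest region radius $r_{\min}$.

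Given bounds $R$ on the distance to the regions and $\Delta$ on the network diameter, all agents advance their plans once per round, and a round lasts $O_d\big((RN^{1-1/d}+N\Delta\theta)/v\big)$. For $R\ge 2N^{1/d}(r_{\min}+\Delta r)$, this is worst-case optimal up to a factor depending only on $d$, even among centralized controllers. A variant with one counter needs neither $R$ nor $\Delta$, but has unbounded excursions and no round-time guarantee.

**Keywords:** Multi-Agent Systems; Hybrid Control; LTL; Anonymous Agents; Connectivity Maintenance.

## 1. Introduction

A team of mobile agents often has to preserve its sensing links while it moves [14]. If each member also has its own temporal task, the links create a conflict. The tasks may call the agents to distant places, so they have to take turns. Without communication, nobody can announce whose turn it is or when that turn ends.

Guo, Tumova and Dimarogonas first treated this problem with a leader-follower scheme that uses messages [3]. They then gave a communication-free solution based on potential fields [1] (journal version [2]), which is our starting point. Theorem 8 of [1] states that a planar team reaches the goal of one active agent from all initial states outside a null set. Theorems 9 and 11 deduce that all tasks are fulfilled. The regions must be disjoint, and the gain is tuned to the team size and the workspace. For general LTL tasks, each agent identifies its teammates, keeps a counter for each of them and estimates their control inputs. This relies on the sensing graph becoming complete. Three questions are left open in [1]: uncertain measurements, richer dynamics, and removal of the completeness requirement.

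Verginis and Dimarogonas [4] remove the exceptional initial states and handle second-order agents with collision avoidance. Their agents have distinct preassigned priorities, and the whole team must learn of each arrival. They use a message for this and suggest the input estimation of [1] as an alternative. Nestmeyer et al. [5] treat private target lists among obstacles, electing by flooding the robot closest to its target. Messages can also be encoded in movements [6]. We do not take that route, and no agent here stores anything about another agent's goal or progress.

In this work, the order of service is determined by geometry. The team drifts in the direction $(1,\dots,1)$. When an agent has passed its goal in every coordinate, it pulls the team back to that goal, one coordinate at a time. An agent that has aligned more coordinates overrules one that has aligned fewer. The agents never compare their distances to their goals, yet the resulting route obeys bounds of the same order as a nearest-neighbor tour.

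In summary, for agents with common axes in free space, we prove the following.

- All tasks are fulfilled from every connected initial state, with bounded inputs, under measurement errors within the tolerances of Assumption 1. Given bounds on the travel distance and the graph diameter, the round time is bounded explicitly (Theorem 9, the main result).
- The tasks can also be fulfilled without those bounds, if unbounded excursions are accepted (Theorem 11).
- In sufficiently large workspaces, the round time has the optimal worst-case order (Theorem 12).
- The task, link and time guarantees extend to any dynamics that can track a speed-limited reference accurately enough (Corollary 13).

In this setting, the results answer the three questions of [1]. We know of no earlier communication-free solution of the problem with a time bound. Common axes are available in the formulation of [1], but its controller does not need them, whereas ours does (Remark 2).

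Several tools are borrowed. The threshold laws and the potential in Lemma 2 adapt a technique from gradient clock synchronization [7]. Lemma 8 is the classical nearest-neighbor and packing argument [8, 9]. The rounds resemble one-directional elevator scheduling, and Corollary 13 follows the tracking approach of [10]. The new ingredients are the switching rules and their analysis.

Sec. 2 fixes notation and Sec. 3 states the problem. Sec. 4 contains the controller and all proofs. Sec. 5 evaluates the bounds on an example, and Sec. 6 concludes.

## 2. Preliminaries

LTL formulas over a set $\Sigma$ of atomic propositions are interpreted on infinite words over $2^\Sigma$; see [12]. The formula $\square\Diamond\omega$ requires $\omega$ to hold infinitely often. Every word satisfying a syntactically co-safe (sc-LTL) formula has a finite prefix all of whose continuations satisfy it [13].

We write $z^k$ for the $k$-th coordinate of a vector $z$, $\|z\|$ for its Euclidean norm and $\|z\|_\infty$ for its maximum norm. We set $[z]_a^b=\min\{b,\max\{a,z\}\}$. Constants in $O_d(\cdot)$ depend only on $d$.

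Two elementary facts are used repeatedly. First, at almost every time, the derivative of a maximum or minimum of finitely many Lipschitz functions equals the derivative of each function attaining it. Second, if real numbers satisfy $z_k\le z_0+\dots+z_{k-1}+B$ for $k=1,\dots,d$, then induction gives
$$z_0+\dots+z_d+B\le 2^d(z_0+B). \tag{1}$$

## 3. Problem Formulation

### 3.1 Agent Dynamics and Network Structure

There are $N\ge2$ agents in $\mathbb R^d$, $d\ge 2$, with
$$\dot x_i=u_i,\qquad \|u_i\|_\infty\le v .$$
The indices are used only in the analysis. The agents agree on the ordered and oriented coordinate axes, but need no common origin.

The graph $G_0$ has an edge $(i,j)\in E_0$ whenever $i\ne j$ and $\|x_i(0)-x_j(0)\|<r$. We assume that it is connected, with diameter at most $\Delta$. Let $\mathcal N_i$ be the set of neighbors of $i$ in $G_0$. An agent can tell its own neighbors apart, and it ignores all other agents.

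Let $y_i=x_i-x_i(0)$ be the displacement of agent $i$. The agent has a measurement $\hat y_i$ of $y_i$. While $j\in\mathcal N_i$ is within range, it also has a measurement $\hat y_{ij}$ of $y_i-y_j$, which is the change in their relative position since time $0$.

### 3.2 Task Specifications

Agent $i$ has a finite set $\Pi_i$ of regions, which are closed balls of radius at least $r_{\min}>0$. Regions may overlap. Let $R>0$ satisfy $\|c-x_i(0)\|_\infty\le R$ for every $i$ and every center $c$ of a region in $\Pi_i$.

A labeling $\mathcal L_i:\Pi_i\to2^{\Sigma_i}$ lists the services available in each region. At a *service instant*, the agent is in a region $\pi\in\Pi_i$ and provides a subset of $\mathcal L_i(\pi)$. These subsets form its word. As in the protocols of [1, 4], merely crossing a region adds no letter. The task $\varphi_i$ is an LTL formula over $\Sigma_i$, and we assume that some word of available service sets satisfies it.

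**Assumption 1.** The agents know a tolerance $\theta$, and both endpoints of each edge know a tolerance $\theta_{ij}=\theta_{ji}$, such that
$$0<\theta\le\min\Big\{r,\frac{r_{\min}}{2\sqrt d}\Big\},\qquad 0<\theta_{ij}\le\min\Big\{\theta,\frac{r-\|x_i(0)-x_j(0)\|}{9\sqrt d}\Big\}. \tag{2}$$
The measurement errors are arbitrary right-continuous, piecewise continuous signals with
$$\|\hat y_i-y_i\|_\infty\le\theta,\qquad \|\hat y_{ij}-(y_i-y_j)\|_\infty\le\theta_{ij}.$$

With exact sensing, as in [1], this excludes no initial state, since both endpoints can compute the largest $\theta_{ij}$ allowed by (2). With inexact sensing and initial edges of length at most $r-\delta$, one can take $\theta_{ij}=\theta=\min\{\delta/9,r_{\min}/2\}/\sqrt d$. This error level does not depend on $N$, $\Delta$ or $R$.

### 3.3 Problem Statement

**Problem 1.** Find a control law, common to all agents and driven by each agent's own task and measurements, such that

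1. the word of every agent $i$ satisfies $\varphi_i$;
2. $\|x_i(t)-x_j(t)\|<r$ for all $(i,j)\in E_0$ and $t\ge0$.

We measure the speed of a solution as follows.

**Definition 1.** An execution *proceeds in rounds* if there are instants $0=e_0<e_1<\cdots$ such that every agent provides its $n$-th service in $(e_{n-1},e_n]$. This interval is the $n$-th round.

## 4. Solution

The solution has three layers: a discrete plan for each agent, a controller that brings one active agent to its goal, and a protocol that decides when a served agent becomes active again. In the control laws and proofs, time is scaled so that $v=1$.

### 4.1 Discrete Plan Synthesis

Each agent computes a plan $(\pi_{i1},w_{i1})(\pi_{i2},w_{i2})\cdots$ such that $w_{in}\subseteq\mathcal L_i(\pi_{in})$ and $w_{i1}w_{i2}\cdots$ satisfies $\varphi_i$. This is a standard search for an accepting lasso in a Büchi automaton [12]. A finite plan for an sc-LTL task is extended by repeating its last region with the empty service set. It therefore suffices to execute infinite plans.

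Let $g_{in}$ be the center of $\pi_{in}$ minus $x_i(0)$, so that $\|g_{in}\|_\infty\le R$. The *goal* $g_i$ is this vector for the first unexecuted entry of the plan. Put
$$p_i=y_i-g_i,\qquad \hat p_i=\hat y_i-g_i .$$

### 4.2 Continuous Controller Design

For each coordinate $k$, agent $i$ computes its largest lag behind a neighbor, its largest lead over a neighbor, and a gate:
$$\alpha_i^k=\max_{j\in\mathcal N_i}\frac{-\hat y_{ij}^k}{\theta_{ij}},\qquad \beta_i^k=\max_{j\in\mathcal N_i}\frac{\hat y_{ij}^k}{\theta_{ij}},\qquad \gamma_i^k=[6-\alpha_i^k]_0^1 .$$
In that coordinate it applies one of three Lipschitz laws:
$$
\begin{aligned}
\mathbf C_{free}:&\quad u_i^k=\max\big\{[2-\beta_i^k]_{-1}^{1},\,-\gamma_i^k\big\},\\
\mathbf C_{pull}:&\quad u_i^k=-\gamma_i^k,\\
\mathbf C_{hold}:&\quad u_i^k=0 .
\end{aligned}\tag{3}
$$
All three respect the input bound.

Let $\bar\alpha_i^k,\bar\beta_i^k$ be the values of $\alpha_i^k,\beta_i^k$ under exact measurements. They differ from the measured values by at most $1$. Substitution in (3) gives the following properties.

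- **(F1)** Under each law, $\bar\beta_i^k\ge3$ implies $u_i^k\le0$, and $\bar\alpha_i^k\ge7$ implies $u_i^k\ge0$.
- **(F2)** A free agent with $\bar\beta_i^k\le0$ has $u_i^k=1$.
- **(F3)** Let $\bar\alpha_i^k\le4$. If the agent pulls, or if it is free and $\bar\beta_i^k\ge4$, then $u_i^k=-1$.

#### 4.2.1 Relative-Distance Maintenance

The links are safe however the agents switch between the laws. Put $\sigma=7\Delta\theta$.

**Theorem 1.** *Under Assumption 1 and any piecewise constant choice of the laws (3), every edge $(i,j)\in E_0$ satisfies $\|y_i-y_j\|_\infty\le7\theta_{ij}$ and $\|x_i-x_j\|<r$ at all times. Every pair of agents satisfies $\|y_i-y_j\|_\infty\le\sigma$.*

*Proof.* Consider the maximal time interval on which all edges are shorter than $r$, so that the measurements are available. Whenever $y_i^k-y_j^k>7\theta_{ij}$ on an edge, we have $\bar\beta_i^k>7$ and $\bar\alpha_j^k>7$. Then (F1) gives $\dot y_i^k-\dot y_j^k\le0$. The difference starts at $0$, so it never exceeds $7\theta_{ij}$.

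The length of the edge is thus at most $\|x_i(0)-x_j(0)\|+7\sqrt d\,\theta_{ij}$, which is a constant below $r$ by (2). Hence the interval is $[0,\infty)$. Summing along a shortest path gives the last claim. ∎

In particular, agents with spherical bodies never collide if all initial clearances exceed $\sqrt d\,\sigma$.

We describe the position of the team by $q^k=\min_i y_i^k$. This function is $1$-Lipschitz, and
$$q^k\le y_i^k\le q^k+\sigma\qquad\text{for all } i. \tag{4}$$
The next lemma shows that a single agent can move the whole team at full speed.

**Lemma 2.** *Fix a coordinate $k$ and a bounded interval $[s,t)$.*

*(I) If all agents are free in coordinate $k$ throughout, then $q^k(t)-q^k(s)=t-s$.*

*(II) If one fixed agent holds it throughout, then $q^k(t)-q^k(s)\le\sigma$.*

*(III) If one fixed agent pulls it throughout and nobody holds it, then $q^k(t)-q^k(s)\le\sigma-(t-s)$.*

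*Proof.* An agent attaining the minimum has $\bar\beta_i^k\le0$, so (F2) gives (I). If agent $i$ holds, then $q^k(t)\le y_i^k(t)=y_i^k(s)\le q^k(s)+\sigma$, which is (II).

For (III), let $i$ be the pulling agent. Let $D(j)$ be the distance from $i$ to $j$ in $G_0$ when each edge has its tolerance as its length. Define
$$\Phi=\max_j\big(y_j^k-4D(j)\big).$$
Let $j$ attain the maximum. Every neighbor $l$ of $j$ satisfies $y_l^k-y_j^k\le4(D(l)-D(j))\le4\theta_{jl}$, so $\bar\alpha_j^k\le4$. If $j\ne i$, let $l$ precede $j$ on a shortest path from $i$. Then $y_j^k-y_l^k\ge4(D(j)-D(l))=4\theta_{jl}$, so $\bar\beta_j^k\ge4$.

Whether or not $j=i$, (F3) gives $u_j^k=-1$. Thus $\dot\Phi=-1$ almost everywhere. Since $q^k\le y_i^k\le\Phi\le q^k+\sigma$, (III) follows. ∎

#### 4.2.2 Convergence Analysis

Each agent is *active* or *passive* and has a *level* $\ell_i\in\{0,\dots,d\}$. It holds the coordinates $k<\ell_i$, pulls coordinate $k=\ell_i$, and is free in the coordinates $k>\ell_i$. Passive agents have level $0$, so they are free in all coordinates. All agents start active at level $0$.

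Fix a margin $M\ge3\theta$. An active agent follows three rules.

- **(A1) Engage.** If $\ell_i=0$ and $\hat p_i^k\ge M$ for all $k$, set $\ell_i:=1$.
- **(A2) Abort.** If $\ell_i\ge1$ and $\hat p_i^k\le0$ for some $k>\ell_i$, set $\ell_i:=0$ and stay active.
- **(A3) Advance.** Suppose that $\ell_i\ge1$, (A2) does not apply, and $\hat p_i^{\ell_i}\le0$. If $\ell_i<d$, increase $\ell_i$ by one. If $\ell_i=d$, provide the planned services, move to the next plan entry and become passive.

Sec. 4.3 specifies when a passive agent becomes active. The results of the present section do not depend on that choice.

Rules fire as soon as they are enabled. The discrete state at time $t$ means the state after all switches at $t$. Hence
$$\ell_i(t)\ge1\quad\Longrightarrow\quad \hat p_i^k(t)>0\ \text{ and }\ p_i^k(t)>-\theta\quad\text{for all }k\ge\ell_i(t). \tag{5}$$
A positive level is never left at the instant it is entered. Between an engagement and the next return to level $0$, some $p_i^k$ falls from at least $M-\theta$ to at most $\theta$, which takes time at least $\theta$. Switching instants therefore do not accumulate, and executions exist for all time.

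**Lemma 3.** *(I) When agent $i$ provides a service for the goal $g$, we have $\|y_i-g\|_\infty\le\theta$. In particular, the agent is in the planned region, and*
$$g^k-\theta-\sigma\le q^k\le R+\theta\qquad\text{for all }k. \tag{6}$$
*(II) At all times, $q^k\ge-R-\theta$ for all $k$.*

*Proof.* When the agent leaves level $k$ by (A3), we have $p_i^k\le\theta$. By (5) and continuity, also $p_i^k\ge-\theta$. After the last such departure before the service, coordinate $k$ is held. Now (2) and (4) give (I).

If $q^k<-R-\theta$, an agent attaining the minimum has $p_i^k<-\theta$. By (5), it does not pull coordinate $k$. It therefore holds it or rises by (F2), so $\dot q^k\ge0$. Since $q^k(0)=0$, (II) follows. ∎

The bounds (6) also hold at time $0$ with $g=0$. From here to the end of Sec. 4.3.1, we take
$$M=10\Delta\theta\ \ge\ \sigma+3\theta,\qquad H=3R+(3d+3)M. \tag{7}$$
Let $\mu(t)=\max_i\ell_i(t)$. Call a bounded interval $[s,t)$ *service-free* if no service occurs in $(s,t)$. The key property is that, after a short transient, the highest level cannot drop in such an interval.

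**Lemma 4.** *Let $[s,t)$ be service-free and put $s'=\min\{t,s+dM\}$. Then $[s',t)$ splits into consecutive, possibly empty intervals $I_0,\dots,I_d$ with $\mu=m$ on $I_m$. For each $m\ge1$, one fixed agent has level $m$ throughout $I_m$.*

*Proof.* *Step 1.* Suppose that all agents are free in coordinate $k$ on $[a,\tau)$, where $\tau\ge a+M$. We show that coordinate $k$ causes no abort at $\tau$.

Let agent $i$ have a level in $\{1,\dots,k-1\}$ just before $\tau$, and let $e<\tau$ be the time of its latest engagement. We use (4) and Lemma 2(I). If $e\ge a$, then $p_i^k(e)\ge M-\theta$ and
$$y_i^k(\tau)\ge q^k(\tau)\ge q^k(e)\ge y_i^k(e)-\sigma .$$
If $e<a$, then $p_i^k(a)>-\theta$ by (5), and
$$y_i^k(\tau)\ge q^k(a)+M\ge y_i^k(a)-\sigma+M .$$
In both cases $p_i^k(\tau)\ge M-\sigma-\theta\ge2\theta$, so $\hat p_i^k(\tau)>0$.

*Step 2.* Put $s_m=s+(d-m)M$. We prove the following statement for $m=d,\dots,1$.

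> $(C_m)$ If $s_m\le\tau\le\tau'<t$ and $\mu(\tau)\ge m\ge\mu(\tau')$, then every agent of level at least $m$ at $\tau$ has level $m$ throughout $[\tau,\tau']$.

The statement $(C_d)$ holds because level $d$ is left only by a service.

Let $m<d$, assume $(C_{m+1})$, and take $\tau,\tau'$ as in $(C_m)$. Then $\mu\le m$ on $[s_{m+1},\tau']$, since otherwise $(C_{m+1})$ would give $\mu(\tau')\ge m+1$. All coordinates $k>m$ are therefore free for all agents on that interval. As $\tau\ge s_{m+1}+M$, Step 1 shows that no agent of level $m$ aborts in $(\tau,\tau']$. None advances either, since that would give $\mu=m+1$. This proves $(C_m)$.

Together, these statements show that $\mu$ is nondecreasing on $[s',t)$. They also show that an agent of level $m\ge1$ at the start of $I_m$ keeps that level throughout $I_m$. ∎

Let $T_m$ denote the length of $I_m$.

**Lemma 5.** *Let $[s,t)$ be service-free.*

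*(I) For $k=1,\dots,d$,*
$$q^k(t)-q^k(s)\le\sum_{m<k}T_m-T_k+2dM. \tag{8}$$

*(II) Suppose that $s$ is a service instant with goal $g$, or that $s=0$ and $g=0$. If agent $j$ is active at $\tau\in I_0$, then*
$$\tau-s'\le\|g_j-g\|_\infty+(d+2)M. \tag{9}$$

*Proof.* (I) On $[s,s')$, the increment of $q^k$ is at most $dM$. By Lemmas 2 and 4, it equals $T_m$ on $I_m$ for $m<k$. It is at most $\sigma-T_k$ on $I_k$, and at most $\sigma$ on each $I_m$ with $m>k$. Add these bounds and use $\sigma\le M$.

(II) Agent $j$ is active at level $0$, so (A1) is not enabled. Thus $y_j^k(\tau)<g_j^k+M+\theta$ for some $k$. On the other hand, Lemma 2(I) and (6) give
$$y_j^k(\tau)\ge q^k(s)-dM+(\tau-s')\ge g^k-\theta-\sigma-dM+(\tau-s').$$
Combine the two inequalities and use $\sigma+2\theta\le M$. ∎

We now obtain a convergence theorem with no exceptional set.

**Theorem 6.** *Let Assumption 1 and (7) hold. Let $s$ be $0$ or a service instant, and suppose that some agent is active at $s$. Then a further service occurs within time $2^{d+1}H/v$. From $s$ up to and including the next service, $\hat y_i^1<H$ for all $i$.*

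*Proof.* Let $[s,t)$ be service-free. The active agent stays active on it, so (9) gives $T_0\le2R+(d+2)M\le H$. Lemma 3 gives $q^k(t)-q^k(s)\ge-2R-2\theta$. Since $2R+2\theta+2dM\le H$, inequality (8) yields $T_k\le\sum_{m<k}T_m+H$. By (1) and $dM\le H$,
$$t-s\le dM+\sum_{m=0}^dT_m\le2^d(T_0+H). \tag{10}$$
This proves the time bound.

Next, (8) with $k=1$ gives $q^1(t)\le3R+(3d+2)M+\theta$. Hence $\hat y_i^1(t)\le q^1(t)+\sigma+\theta<H$. This applies to every $t$ from $s$ to the next service. ∎

### 4.3 Hybrid Control Structure

It remains to reactivate served agents in a way that starves nobody.

#### 4.3.1 Switching Protocol with Known Bounds

By Theorem 6, after a service the team cannot reach $H$ in its first coordinate if some agent has been left waiting. A passive agent can therefore recognize the end of a round from its own position.

**Protocol I.** Use (A1)–(A3) with the constants (7). A passive agent is either *resting* or *ready*, and it is resting just after a service.

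- **(P1)** A resting agent becomes ready when $\hat y_i^1\ge H$.
- **(P2)** A ready agent becomes active, at level $0$, when $|\hat y_i^1-H|\ge M$.

Apart from its place in its plan, an agent has $d+3$ discrete states. In the plane this is five.

**Lemma 7.** *Under Protocol I, the execution proceeds in rounds, and each $e_n$ with $n\ge1$ is a service instant. The interval from $e_{n-1}$ to the first service of round $n$ has $T_0\le2H$.*

*Proof.* We use induction on $n$, and also prove that all agents are resting at $e_n$ for $n\ge1$.

*Waking up.* We first find a time $t^*\in[e_{n-1},e_{n-1}+2H]$, before any further service, at which some agent is active and none is resting. For $n=1$, take $t^*=0$.

For $n>1$, let $t^*$ be the first activation after $e_{n-1}$. Until then all agents are free, so $q^1$ rises at unit rate from a value of at least $-R-\theta$. An activation has occurred by the time $q^1$ reaches $H+M+\theta$. Thus $t^*-e_{n-1}\le H+M+R+2\theta\le2H$.

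An agent that becomes ready at $\tau\le t^*$ has $y_i^1(\tau)\ge H-\theta$. By (4) and the monotonicity of $q^1$, it has $\hat y_i^1\ge H-2\theta-\sigma>H-M$ on $[\tau,t^*]$. So the activation at $t^*$ is caused by a reading of at least $H+M$. Every agent then reads at least $H+M-2\theta-\sigma>H$, and none remains resting.

*The first service.* Consider any service-free interval $[e_{n-1},t)$ and any $\tau\in I_0$. If $\tau<t^*$, then $\tau-s'\le2H$. Otherwise some agent is active at $\tau$, and (9) gives $\tau-s'\le H$. Hence $T_0\le2H$. The derivation of (10) used only (8) and Lemma 3, so it applies here. A first service therefore occurs at a finite time $f>t^*$.

By (4) and (6), every agent has $y_i^1(f)\le R+\theta+\sigma<H-M-\theta$. By continuity of $y_i$, all readings $\hat y_i^1$ are below $H-M$ shortly before $f$. Rule (P2) has therefore made every agent active before $f$.

*The remaining services.* From $f$ on, an agent not yet served in this round is still active. As long as there is such an agent, Theorem 6 applies at each service instant. It provides another service, and it shows that the agents already served remain resting. So every agent is served exactly once. Let $e_n$ be the last of these instants. All agents are resting at $e_n$. ∎

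The following classical estimate [8, 9] bounds the total drift in a round. We include its proof.

**Lemma 8.** *Let $z_1,\dots,z_N\in[-R,R]^d$, and let $L$ be the length of a shortest path through these points in the maximum norm. Put $\lambda_j=\min_{l>j}\|z_l-z_j\|_\infty$ for $j<N$. Then*
$$\sum_{j<N}\lambda_j\le\min\big\{8dRN^{1-1/d},\ (1+\ln N)L\big\}.$$

*Proof.* Let $\lambda$ be the $m$-th largest of the $\lambda_j$. We may assume $\lambda>0$. The points with the $m$ largest values, together with $z_N$, are $m+1$ points at pairwise distance at least $\lambda$. Hence $\lambda\le L/m$, and summing over $m$ gives the second bound.

The open cubes of side $\lambda$ centered at these points are disjoint and lie in a cube of side $2R+\lambda$. Therefore
$$\frac{2R}{\lambda}\ge(m+1)^{1/d}-1\ge(1-2^{-1/d})(m+1)^{1/d}\ge\frac{m^{1/d}}{2d}.$$
So $\lambda\le4dRm^{-1/d}$. Finally, $\sum_{m\le N}m^{-1/d}\le2N^{1-1/d}$ for $d\ge2$. ∎

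**Theorem 9 (main result).** *Consider the agents of Sec. 3, with $G_0$ connected, Assumption 1 satisfied, and the bounds $R$ and $\Delta$ known. Protocol I solves Problem 1 from every such initial state and for all admissible measurement errors. The displacements satisfy $\|y_i\|_\infty\le2^{d+2}H$, and the execution proceeds in rounds with*
$$e_n-e_{n-1}\le\frac{2^d}{v}\Big(\min\big\{8dRN^{1-1/d},\,(1+\ln N)L_n\big\}+3H+(3d+2)NM\Big). \tag{11}$$
*Here $L_n$ is the length of a shortest path through $g_{1n},\dots,g_{Nn}$ in the maximum norm. In particular, every round lasts $O_d\big((RN^{1-1/d}+N\Delta\theta)/v\big)$.*

*Proof.* By Lemmas 3 and 7, every agent executes its whole plan in the correct regions, so its word satisfies $\varphi_i$. Theorem 1 gives the distance constraints.

At time $0$ and at service instants, $\|y_i\|_\infty\le R+\theta+\sigma\le H$. The next service follows within time $3\cdot2^dH$, by (10), Theorem 6 and Lemma 7. This gives the displacement bound.

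Fix a round. Renumber the agents in order of service, breaking ties arbitrarily. Let $t_1\le\dots\le t_N=e_n$ be their service instants, let $z_1,\dots,z_N$ be their goals, and put $t_0=e_{n-1}$. Let $S_m$ be the sum of $T_m$ over the $N$ service-free intervals $[t_j,t_{j+1})$.

The first interval has $T_0\le2H$. For $j\ge1$, all agents $l>j$ are active on $[t_j,t_{j+1})$, so (9) gives $T_0\le\lambda_j+(d+2)M$. Thus
$$S_0\le2H+\sum_{j<N}\lambda_j+(d+2)NM .$$

Now sum (8) over the $N$ intervals. The left sides telescope to $q^k(e_n)-q^k(e_{n-1})\ge-2R-2\theta$. Hence
$$S_k\le\sum_{m<k}S_m+B,\qquad B=2R+2\theta+2dNM .$$
The transients $[s,s')$ have total length at most $dNM\le B$. By (1), the round lasts at most $2^d(S_0+B)$. Lemma 8 and $2R+2\theta\le H$ now give (11). ∎

**Remark 1.** An agent uses only its current goal, so plan entries may be chosen online. The proofs also apply to any connected spanning subgraph of $G_0$ on which the agents agree, with $\Delta$ bounding its diameter. The edges of that subgraph are then the ones maintained.

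#### 4.3.2 Switching Protocol without Known Bounds

If only Problem 1 has to be solved, the agents need no information about the size of the team or the workspace.

**Protocol II.** Use (A1)–(A3) with $M=3\theta$. A passive agent that has provided $n$ services becomes active when $\hat y_i^1\ge n\theta$.

The quantities $R$, $\Delta$ and $\sigma$ now appear only in the analysis. Theorem 1 and Lemmas 2 and 3 still apply. Lemma 4 needs the larger margin (7), so we replace it by a cruder argument.

**Lemma 10.** *Suppose that some agent is active at time $s$, and that $q^k(s)\le Q$ for all $k$, where $Q\ge R+\theta$. Put $W=Q+R+M+\sigma+3\theta$. Then a service occurs in $(s,s+3^ddW]$.*

*Proof.* Measure time from $s$, and put $K_m=3^{m-1}dW$. Suppose that no service occurs in $(0,K_{d+1}]$. We prove the following statement for $m=d,\dots,1$.

> $(D_m)$ We have $\mu<m$ on $[(d-m)W,K_m]$. Moreover, $\hat p_i^k\ge M$ on $[(d-m+1)W,K_m]$ for all $i$ and all $k\ge m$.

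Suppose that an agent has level $m$ at some $\tau\in[(d-m)W,K_m]$. Then it keeps this level on $[\tau,K_{m+1}]$, and nobody has a higher level there. For $m=d$, this holds because there is no service. For $m<d$, it holds because $(D_{m+1})$ excludes both higher levels and aborts from level $m$. Lemma 2(III) now gives
$$q^m(K_{m+1})\le Q+\tau+\sigma-(K_{m+1}-\tau)\le Q+\sigma-K_m<-R-\theta,$$
which contradicts Lemma 3(II).

So $\mu<m$ on $[(d-m)W,K_m]$, and $q^m$ rises there at unit rate. On $[(d-m+1)W,K_m]$ it is therefore at least $W-R-\theta\ge R+M+\theta$, which gives $\hat p_i^m\ge M$. The coordinates $k>m$ are covered by $(D_{m+1})$. This proves $(D_m)$.

By $(D_1)$, at time $K_1=dW$ the active agent has level $0$ although (A1) is enabled. This is a contradiction. ∎

**Theorem 11.** *For the agents of Sec. 3, with $G_0$ connected and Assumption 1 satisfied, Protocol II solves Problem 1.*

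*Proof.* The distance constraints follow from Theorem 1. While no agent is active, $q^1$ rises at unit rate, so some agent eventually becomes active. Lemma 10 then gives a service. Hence there are infinitely many services, and some agent provides infinitely many of them. Its activation thresholds tend to infinity, so (4) gives $\limsup_{t\to\infty}q^1(t)=\infty$.

Suppose that agent $j$ provides only finitely many services. Its threshold is eventually constant, so from some time on it is always active. Lemma 10 with $Q=R+\theta$ then applies at every later service instant. Consecutive service instants are thus at most $3^ddW$ apart, and (6) gives $q^1\le R+\theta+3^ddW$ from some time on. This is a contradiction, so every plan is executed in full. ∎

The proof also shows that trajectories under Protocol II are unbounded. We claim no round time for it.

### 4.4 Optimality of the Round Time

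The next bound holds for every controller, including a centralized one that knows all tasks.

**Theorem 12.** *Consider any trajectories with $\|\dot x_i\|_\infty\le v$ that maintain the edges of a connected graph $G_0$ of diameter at most $\Delta$.*

*(I) Suppose that, within an interval of length $T$, each agent $i$ comes within distance $\rho$ of $x_i(0)+z_i$. Then $vT\ge L-2(N-1)(\rho+\Delta r)$, where $L$ is the length of a shortest path through $z_1,\dots,z_N$ in the maximum norm.*

*(II) Let $R\ge2N^{1/d}(r_{\min}+\Delta r)$. For every such initial state there are tasks, with pairwise disjoint regions obeying the bound $R$, for which every interval containing a service of each agent has length at least $RN^{1-1/d}/(2v)$.*

*Proof.* Any two agents are always within distance $\Delta r$, so $\|y_i-y_j\|_\infty\le2\Delta r$. If agents $i$ and $j$ make their visits at times $t_i\le t_j$, then
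$$\|z_i-z_j\|_\infty\le2\rho+2\Delta r+v(t_j-t_i).$$
Summing over consecutive visits gives (I).

For (II), take distinct points $z_i$ of the regular grid in $[-R,R]^d$ with $\lceil N^{1/d}\rceil$ points per axis. Its spacing is at least $2RN^{-1/d}$. Give agent $i$ one region, with center $x_i(0)+z_i$, radius $r_{\min}$ and service $\omega_i$, and the task $\square\Diamond\omega_i$. The centers are at least $2RN^{-1/d}-\Delta r>2r_{\min}$ apart, so the regions are disjoint. By (I),
$$vT\ge(N-1)\big(2RN^{-1/d}-2(r_{\min}+\Delta r)\big)\ge(N-1)RN^{-1/d}\ge\tfrac12RN^{1-1/d}. \qquad ∎$$

Under the hypothesis of (II), we have $N\Delta\theta\le N\Delta r\le RN^{1-1/d}$. In this range, Theorems 9 and 12 show that the best achievable worst-case round time is
$$\Theta_d\big(RN^{1-1/d}/v\big).$$
Messages, identities and central planning can improve it by at most a factor depending on $d$.

**Remark 2.** Deterministic anonymous agents need some way to break symmetry, by a standard argument (cf. [11]). Place two planar agents at $\pm a$, with $\|a\|<r/2$. Give them regions of radius $r_{\min}$ centered at $\pm c$, with $\|c\|>r/2+r_{\min}$. Suppose that their common controller commutes with rotations and has unique solutions. With exact measurements, $x_2=-x_1$ at all times. Maintaining the link then forces $\|x_1\|<r/2$, so neither agent is ever served. The common axes therefore cannot simply be dropped from Theorem 9. The same example shows that the exceptional set in [1] can be nonempty.

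### 4.5 Other Agent Dynamics

**Corollary 13.** *Suppose that each agent has a local tracking controller that ensures $\|x_i-x_i(0)-z_i\|_\infty\le\eta$ for every reference with $z_i(0)=0$ and $\|\dot z_i\|_\infty\le v$. Let the agent run Protocol I or II on the internal reference $\dot z_i=u_i$, with $\hat y_i=z_i$. Let $\hat y_{ij}$ measure the change in physical relative position, with an error of maximum norm at most $\varepsilon$ and the regularity in Assumption 1. If (2) holds and $2\eta+\varepsilon\le\theta_{ij}$ on every edge, then the physical agents solve Problem 1. Under Protocol I they also satisfy (11).*

*Proof.* The signal $\hat y_{ij}$ measures $z_i-z_j$ with error at most $2\eta+\varepsilon$. So the references satisfy Assumption 1 while the physical links hold. By the proof of Theorem 1, each coordinate of a physical edge changes by at most $7\theta_{ij}+2\eta\le8\theta_{ij}$. By (2), no link is ever lost.

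Theorems 9 and 11 now apply to the references. At a service, the agent is within $\sqrt d(\theta+\eta)\le r_{\min}$ of the center of its region. ∎

For example, consider $\ddot x_i=a_i+w_i$, starting at rest, with a disturbance $\|w_i\|_\infty\le\bar w$. Take $a_i=-\kappa^2(x_i-x_i(0)-z_i)-2\kappa\dot x_i$. The tracking error is the convolution of $-\dot z_i$ with $(1+\kappa t)e^{-\kappa t}$, plus the convolution of $w_i$ with $te^{-\kappa t}$. Hence $\eta=2v/\kappa+\bar w/\kappa^2$ is valid, and it tends to $0$ as $\kappa$ grows.

## 5. Example

We evaluate the guarantees for the four-robot team of [1]. The numbers come from the theorems, and no simulation is reported.

The robots start at $(25,15)$, $(20,15)$, $(15,20)$ and $(20,25)$, with $r=8$ and $r_{\min}=2$, all in meters. We take the regions to lie in $[0,40]^2$. The graph is a path with edge lengths $5$, $\sqrt{50}$ and $\sqrt{50}$, so we can use $\Delta=3$ and $R=25$.

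The choice $\theta=\theta_{ij}=0.07$ satisfies (2) and gives $M=2.1$ and $H=93.9$. Protocol I then tolerates errors of $7$ cm in each measured coordinate, and no link length changes by more than $0.7$ m. Since $L_n\le150$, inequality (11) bounds every round by $2900\,\mathrm m/v$, for any plans. We have not tried to optimize the constants.

## 6. Conclusion and Future Work

Anonymous agents with common axes can fulfill local LTL tasks under relative-distance constraints without communication. In free space, this holds from every connected initial state and under bounded measurement errors within explicit tolerances. With known bounds on the travel distance and the graph diameter, $d+3$ modes suffice, and the round time has the optimal worst-case order in large workspaces.

The team needs free space beyond its regions, so obstacles and workspace boundaries remain open. Two further questions are whether the factor $1+\ln N$ in (11) can be made constant with finitely many modes, and whether randomization can replace the common axes at the same speed.
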